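# Klimov's Problem with Service-Dependent Holding Costs: Undecidability of Optimality and of Side Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study Klimov's single-server queue under nonidling, nonpreemptive policies. Let $I_{ji}$ be the steady-state mean of the class $i$ queue length times the indicator that class $j$ is chosen for service. Bertsimas, Paschalidis, and Tsitsiklis used these quantities as auxiliary variables in a polyhedron $Q$ that projects onto the achievable region for the mean queue lengths. We ask whether the achievable region for the matrix $I$ itself can be described. We construct one network, with a single Poisson stream and exponential services, in which two problems are undecidable at every positive rational arrival rate below capacity: whether a fixed policy minimizes a given linear function of $I$, and whether given linear side constraints on $I$ can be met. The first result extends, in a second network, to quadratic holding costs that need not be convex. In a network with 19 classes, the region for $I$ is not semialgebraic. When every class has external arrivals, we show that $Q$ is a combinatorial cube, and that its optimal value is attained by a policy exactly when a strict priority policy is optimal.**

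## I. Introduction

Suppose that one server attends to $R$ classes of customers, who arrive in Poisson streams and change class or depart at random after each service. The only decision is whom to serve next. Klimov [10] proved that a strict priority rule minimizes any linear holding cost. Bertsimas, Paschalidis, and Tsitsiklis [3] showed that the achievable mean queue lengths form the projection of a polyhedron $Q$ with $O(R^2)$ variables and constraints. They deduced that linear side constraints can be handled in polynomial time.

The variables of $Q$, which go back to [2] and [11], stand for the quantities $I_{ji}=E[\chi_jN_i]$. Here $N_i$ is the class $i$ queue length and $\chi_j$ indicates that class $j$ is served. These are performance measures in their own right. A linear function of $I$ is a holding cost whose rates depend on what the server is doing. A bound on $I_{ji}$ limits how often class $i$ customers are passed over in favor of class $j$.

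The Appendix of [3] exhibits a point of $Q$ that no policy achieves. This suggests looking for the missing constraints. We show that they cannot be finitely many polynomial inequalities, even with further auxiliary variables, and that no algorithm can recognize the valid linear ones.

The closest earlier work is of two kinds. Papadimitriou and Tsitsiklis [13] proved that optimal control of certain networks with many servers is complete for exponential time. Gamarnik [6], [7] and Gamarnik and Katz [8] used counter machines to prove that stability and stationary probabilities are undecidable under a *prescribed* policy. We borrow from [7] the device of killing a computation at a geometric time. There are also undecidability and hardness results for Markov decision processes with counters [1], [14], in which the designer of an instance specifies a finite control and its available moves.

In Klimov's model neither the policy nor the available moves can be prescribed. Every customer may be served at every epoch, and routes are independent and uncontrolled. All of the logic must therefore come from the cost. It is easy to penalize a service for the presence of another customer. It is harder to require the presence of a partner, since a customer who is alone must be served. We do so by means of a conservation law for the last customer of a busy period.

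Our contributions are as follows.

1) In one fixed network, it is undecidable whether one fixed policy minimizes a given linear function of $I$ (Theorem 6.3). In another, the same holds for quadratic, possibly nonconvex, functions of the queue lengths (Theorem 8.1).
2) In the first network, feasibility of linear side constraints on $I$ is undecidable, even when only one constraint varies (Theorem 7.1).
3) With 19 classes, the achievable region for $I$ can fail to be semialgebraic (Theorem 6.2).
4) When all classes have external arrivals, we identify the faces of $Q$ that contain achievable points, and the costs for which the optimum over $Q$ is achieved (Theorem 3.1).

Section II sets up the model and Section III examines $Q$. Section IV builds a network from a program, and Section V derives inequalities that all policies satisfy in it. Sections VI–VIII treat linear costs, side constraints, and quadratic costs. Section IX discusses what remains open.

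## II. Problem Formulation

Class $i\in\{1,\dots,R\}$ has Poisson arrivals at rate $\lambda_i\ge0$. Service is nonpreemptive and routing is Markovian. As in [3], an idle period counts as a service of class 0. Let $N_{ji}$ be the number of class $i$ customers produced by a class $j$ service, through arrivals or feedback, and let $\mu_{ji}=E[N_{ji}]$.

*Assumption A:* The matrix $(\mu_{ji})_{j,i\ge1}$ has spectral radius less than one, and the service times have finite moment generating functions near zero.

An *epoch* is a time at which the service of a customer starts. At an epoch, $N$ is the vector of queue lengths, including the customer chosen. We write $N_Y=\sum_{i\in Y}N_i$ and $|N|=\sum_iN_i$.

A *policy* chooses a nonempty class at each epoch, using the history of the current busy period and possibly randomization. Thus all our policies are nonidling. Stationary policies with longer memory give nothing new, because in a typical busy period the earlier history acts as a randomization.

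The symbol $\sum_t$ denotes summation over the epochs of one busy period. Their number $\nu$ is the total progeny of a subcritical branching process. It has an exponential tail, and $|N|\le\nu$ throughout, so all sums below are integrable. The distribution of the number of services of each class does not depend on the policy. The steady-state quantities of [3] are

$$\rho_0=\frac1{1+E\nu},\qquad \rho_j=\rho_0E\sum_t\chi_j,\qquad I_{ji}=\rho_0E\sum_t\chi_jN_i. \tag{1}$$

Let $X_I$ be the set of matrices $I$ obtained from all policies, and write $c\cdot I=\sum_{j,i}c_{ji}I_{ji}$.

A *linear charge* is a random variable $\sum_t\sum_j\chi_j\phi_j(N)$ in which each $\phi_j$ is affine. By (1), its mean is an affine function of $I$. The coefficients are rational and computable when those of the $\phi_j$ and the $\mu_{ji}$ are rational.

The polyhedron $Q$, called $Q_{ni}^+$ in [3], consists of the nonnegative $R\times R$ matrices $z$ such that, for all $r,s$,

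$$\sum_{j\ge1}\big[z_{jr}(\mu_{js}-\delta_{js})+z_{js}(\mu_{jr}-\delta_{jr})\big]+\sum_{j\ge0}\rho_jE[(N_{jr}-\delta_{jr})(N_{js}-\delta_{js})]=0 .$$

Theorem 4.1 of [3] gives $X_I\subset Q$.

## III. Structure of the Polyhedron $Q$

Put $y_{ji}=z_{ji}-\delta_{ji}\rho_j$. Using $\rho_r=\sum_{j\ge0}\rho_j\mu_{jr}$, the equations of $Q$ become

$$y_{rs}+y_{sr}=\kappa_{rs}+\sum_{j\ge1}(y_{jr}\mu_{js}+y_{js}\mu_{jr}),\qquad \kappa_{rs}=\sum_{j\ge0}\rho_jE[N_{jr}(N_{js}-\delta_{rs})]. \tag{2}$$

Since $\mu_{rr}<1$, the case $r=s$ shows that $z\ge0$ is equivalent to $y\ge0$.

These are flow equations for *pairs* of customers. Each pair decides which of its members is served first, as in the two-token game of [5], and different pairs need not agree. The next theorem is an elementary consequence. Part a) uses the usual argument for Leontief substitution systems [15].

*Theorem 3.1:* Suppose that $\lambda_i>0$ for all $i$.

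a) $Q$ is combinatorially a cube of dimension $\binom R2$. Its vertices are obtained by setting to zero exactly one of $z_{rs},z_{sr}$ for each pair $r\ne s$.

b) For a loopless digraph on the classes, the face on which $z_{ji}=0$ for every arc $i\to j$ meets $X_I$ if and only if the digraph is acyclic.

c) For any $c$, some policy attains $\min_{z\in Q}c\cdot z$ if and only if some strict priority policy minimizes $c\cdot I$ over $X_I$.

*Proof:* a) Choose a vector $\xi>0$ and $\theta<1$ with $\sum_s\mu_{js}\xi_s\le\theta\xi_j$ for all $j\ge1$. Let $\sigma_{rs}=y_{rs}+y_{sr}$. For $y\ge0$, the sums on the right of the first equation in (2), weighted by $\xi_r\xi_s$, total at most $\theta\,\xi'\sigma\xi$. Hence $Q$ is bounded.

Every $\kappa_{rs}$ is positive, so a feasible $y$ has a positive entry for each of the $R(R+1)/2$ unordered pairs, including those with $r=s$. This is also the number of equations, so a vertex has exactly one positive entry per pair.

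Conversely, once the zero entries are chosen, (2) reads $\sigma=\kappa+T\sigma$ with $T$ nonnegative and linear. By the bound above, $T$ has spectral radius at most $\theta$. There is thus a unique solution, and it is positive. The vertices and inequalities of $Q$ therefore have the incidences of a cube.

b) If the digraph is acyclic, use the priority policy given by a topological order. Suppose it has a cycle. With positive probability, all classes are present after the first service. A policy in the face can then never serve a class on the cycle, which contradicts $\nu<\infty$.

c) If the optimal face of $Q$ meets $X_I$, then by the proof of b) it contains the matrix of a priority policy, which is then optimal.

Conversely, suppose that the vertex $z^*$ of a priority policy is not optimal in $Q$. Eliminating the basic variables gives $c\cdot z=c\cdot z^*+\sum\bar c_{ji}z_{ji}$ on $Q$, where the sum is over pairs with $i$ ranked above $j$. Some $\bar c_{ji}$ is negative. Modify the policy by serving $j$ when the system holds just one customer of class $i$ and one of class $j$. This state has positive probability. Thus $I_{ji}$ becomes positive while the other variables in the sum remain zero, and the cost decreases. ■

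## IV. A Network That Runs a Program

A *program* acts on registers $x=(x_0,\dots,x_m)\in\mathbb Z_+^{m+1}$, where $m\ge1$. It is a finite directed graph with a start node $q_0$ that has no incoming edge. Each node is either terminal or *tests* some register $k$. In the latter case it has two outgoing edges:

- move$(k)$ is executable if $x_k>0$. It decreases $x_k$ by one and, if $k<m$, increases $x_{k+1}$ by one.
- zero$(k)$ is executable if $x_k=0$. It changes nothing.

Each initial vector determines one maximal executable path from $q_0$, its *computation*.

A *meter* at register $k<m$ consists of a node $q_1$ that tests $k$ and a node $q_2$ that tests $k+1$. Their move edges, $g_1$ and $g_2$, are loops, and the zero edge of $q_1$ leads to $q_2$. The only other edge entering these nodes is an edge $g_0$ into $q_1$. It is labeled zero$(k+1)$ and cannot be reached from $q_1$.

We call $n$ a *reading* of the meter if some computation traverses $g_0$ with $x_k=n$. Such a computation continues with $n$ traversals of $g_1$, one zero edge, and $n$ traversals of $g_2$.

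The network of a program has exponential service times of mean one. Customers arrive at rate $\lambda>0$ to class $e$ and follow the line

$$e\to b_0\to d_0\to b_1\to d_1\to\cdots\to b_m\to d_m\to p\to w\to f\to a\to q_0 .$$

There is also one class for each node and each edge of the program. From a node, a customer goes to each outgoing edge with probability $1/4$. From an edge, it goes to the head of that edge with probability $1/2$. Otherwise it departs. We take any $\lambda$ below capacity, that is, satisfying Assumption A. In particular, $\lambda<1/9$.

The $b_k$ are *buffers* and hold the registers. The $d_k$ are *desks*, and $D$ is the set of desks. Let $L$ be the set of node and edge classes, and let $L^*=L\setminus\{q_0\}$.

A customer in $L$ is a *pilot*. Its *run* consists of all epochs from its service in $q_0$ to its last service, inclusive. A pilot service is *live* if $w$ is occupied. The intention is that the pilot guesses a computation at random and the server carries it out on the buffers. The server can abandon the attempt by serving $w$.

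**TABLE I. Rules to Be Enforced by the Cost**

| Class served | Classes that should hold no other customer |
|---|---|
| $e$ | $L^*$ |
| $b_k$ | $D,\ a$ |
| $p$ | $D,\ w,\ f,\ a,\ L^*$ |
| $f$ | $D$ |
| $a$ | $D,\ w,\ L$ |
| any class in $L$ | $L,\ f$ |
| any node, in addition | $D$ |
| any edge zero$(k)$, in addition | $b_k$ |
| $q_0$, in addition | $e$ |

At each epoch, count the customers, other than the one served, in the classes that Table I lists for that service. Let $V$ be the total count over the busy period. It is a linear charge. For a chosen meter and $\alpha,\beta\in[0,1]$, we define three more:

$$K=\sum_t\chi_{q_0}(1-N_w),$$

$$G=\sum_t\sum_k\Big[\chi_{b_k}N_w+\sum_{g\text{ labeled move}(k)}\chi_g\,(N_w-2N_{d_k})\Big],$$

$$W=\sum_t(-\alpha\chi_{g_0}+7\beta\chi_{g_1}+56\chi_{g_2})N_w .$$

A service of $q_0$ is a *lone start* if the pilot is the only customer in the system. Let $A$ be the number of lone starts.

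*Definition 4.1:* A policy is *orderly* if it acts as follows. In each list it serves the first available entry.

a) If $L^*$ is empty, the list is: a desk; $a$; $f$; $e$; $q_0$, provided that $w$ is occupied; $w$; any of $b_0,\dots,b_m,p$, chosen freely; $q_0$.

b) If $L^*$ is occupied and $w$ is empty, the list is: a desk; any buffer; $f$; the pilot.

c) If $w$ is occupied and the pilot is at a node in $L^*$, the list is: a desk; the pilot.

d) If $w$ is occupied when the pilot arrives at an edge, the policy either *rejects* or *accepts* the edge. To reject, it serves $w$. It may accept only an edge that is executable at $x=(N_{b_0},\dots,N_{b_m})$. To accept zero$(k)$, it serves the pilot. To accept move$(k)$, it serves $b_k$ and then the pilot.

Let $\pi_0$ be the orderly policy that always rejects, and that resolves every other choice in favor of the class furthest down the line. Its decisions depend only on which classes are occupied.

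*Lemma 4.2:* Under an orderly policy, $V=G=0$, every service of $q_0$ is live or a lone start, and $K=A$. For every $x$, the free choices can be made so that, with positive probability, the first run starts live with buffer contents $x$.

*Proof:* Each step of Definition 4.1 preserves the following properties.

- Each of $L$, $D$, and $\{w,f,a\}$ holds at most one customer.
- If $q_0$ is occupied, then $f$ and $a$ are empty.
- The desks are empty when a pilot arrives at an edge.
- If $L^*$ is occupied and $w,f$ are empty, then all buffers and desks are empty.

These properties and the order of the lists give every rule of Table I. The last entry of list a) is reached only when the pilot is alone, so $K=A$. The nonzero terms of $G$ come in pairs $+1,-1$, one pair for each accepted move.

For the last claim, suppose that $|x|+1$ customers arrive during the first service, and no others arrive before the first run. All customers enter $b_0$. Take one of them to $q_0$, place $x_k$ of them in $b_k$ for $k=m,\dots,1$, and take one more to $w$. ■

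## V. Inequalities Valid for All Policies

We now allow an arbitrary policy. We show that what it gains by breaking the rules is at most a constant times what it is charged.

Let $\gamma$ be the probability that nobody arrives during a run served without interruption. It solves a finite linear system and is rational when $\lambda$ is. A pilot leaves after one service with probability at least $1/2$, so $\gamma\ge1/(2+2\lambda)\ge1/4$. The first lemma is the conservation law mentioned in the Introduction.

*Lemma 5.1:* We have $1/\gamma-4EV\le EA\le1/\gamma$.

*Proof:* Let $\mathcal E$ be the event that some lone start is followed by a run without arrivals. Such a run ends the busy period, so there is at most one. Since the policy is nonidling, $\Pr(\mathcal E)=\gamma EA$.

If $V=0$, then $L$ never holds two customers, so nobody departs during another customer's run. The last run of the busy period then has a lone start and no arrivals. Thus $1-EV\le\Pr(V=0)\le\gamma EA\le1$. ■

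*Lemma 5.2:* For $Y=\{w\}$ and for $Y=D$,

$$E\sum_t\sum_{j\in L}\chi_j(N_Y-1)^+\le5EV .$$

*Proof:* Write $y=N_Y$ and $\ell=N_L$, and consider the potential $\Psi=(y-1)^+\min(\ell,y)$. It vanishes at both ends of the busy period.

An entry into $Y$ raises $\Psi$ by at most $2y$, and an entry into $L$ raises it by at most $y$. In either case the service that causes the entry adds at least $y$ to $V$. Nothing else raises $\Psi$, so its total decrease is at most $2V$.

At a pilot service with $\ell\le y$, the pilot departs with probability at least $1/2$, and $\Psi$ then falls by $(y-1)^+$. These services therefore contribute at most $4EV$. At a pilot service with $\ell>y$, we have $(y-1)^+\le\ell-1$, and at least $\ell-1$ is added to $V$. These contribute at most $EV$. ■

A *fault of the first kind* is a service that violates Table I. There are at most $V$ of these. A *fault of the second kind* is a service of $q_0$ that is neither live nor a lone start. Let $F_2$ be their number.

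A run is *clean* up to an epoch if it contains no fault up to and including that epoch. A pilot service is clean if its run is clean up to it. While a run is clean, Table I implies that:

- its pilot is the only one, and $N_D\le1$;
- none of $e,p,a$ is served, so that $N_w$ does not increase.

*Lemma 5.3:*

a) The mean number of pilot services that are not clean is at most $2(EV+EF_2)$.

b) If $d_k$ is occupied at a clean service of an edge, then $b_k$ has been served since the pilot's preceding service, and the present service is live.

*Proof:* a) A run that has been clean so far has the only pilot. Hence each fault is the first fault of at most one run. Whether an epoch is faulty is known when its service starts. From then on, that run's pilot receives at most two services on average.

b) The pilot's preceding service was at a node, when the desks were empty. So a later service of $b_k$ filled $d_k$. Class $a$ was empty then. It is still empty, because $f$ is not served while a desk is occupied. Class $f$ is empty now, because the pilot is being served.

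The run did not have a lone start, since otherwise nobody could have reached $b_k$. Therefore $w$ held a customer at the start of the run. That customer has not passed $a$ and is in neither $f$ nor $a$. It is still in $w$. ■

Consider a clean live pilot service that is not the first of its run. Its *defect* is the number of buffer services since the pilot's preceding service, plus $1-2N_{d_k}$ if the pilot is at an edge move$(k)$.

By Lemma 5.3-b), the defect is a nonnegative integer. At an edge move$(k)$, it vanishes exactly when there was a single buffer service, of $b_k$, and that customer is still in $d_k$. At any other class, it vanishes exactly when there was no buffer service.

Let $F_3$ be the sum of all defects, plus the number of buffer services at which $w$ is occupied and $L^*$ is empty. A clean live service is *faithful* if all defects in its run, up to and including its own, are zero. Let $W^*$ be the sum of the coefficients $-\alpha$, $7\beta$, and $56$ over the faithful services of $g_0$, $g_1$, and $g_2$, respectively.

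*Lemma 5.4:* Every policy satisfies

$$EK\ge1/\gamma+EF_2-9EV, \tag{3}$$

$$EG\ge EF_3-4EF_2-14EV, \tag{4}$$

$$EW\le EW^*+112(EF_2+EF_3)+392EV. \tag{5}$$

*Proof:* We have $K=A+F_2-\sum_t\chi_{q_0}(N_w-1)^+$. Lemmas 5.1 and 5.2 give (3).

The buffer services counted in $F_3$ are distinct, and $w$ is occupied at each of them. Hence the buffer services and the clean live pilot services together contribute at least $F_3$ to $G$. By Lemma 5.3-b), a clean service that is not live contributes zero. Any other pilot service contributes at least $-2-2(N_D-1)^+$. Lemmas 5.2 and 5.3-a) now give (4).

The difference $W-W^*$ is at most 56 times the sum of two quantities: the sum in Lemma 5.2 for $Y=\{w\}$, and the number of live services that are not faithful. Each such service is either not clean, or occurs at or after a positive defect in its run. At most $F_3$ runs have a positive defect. As in Lemma 5.3-a), the mean number of these services is at most $2(EV+EF_2+EF_3)$. This proves (5). ■

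Under an orderly policy, Lemma 4.2 and (4) give $F_2=F_3=0$. All live services are then faithful, and $W=W^*$.

For the chosen meter, at register $k$, let $\omega_n$ be the mean number of faithful services of $g_0$ with $N_{b_k}=n$. Define

$$\psi(n)=(1-8^{-n})(\beta+8^{-n})-\alpha .$$

*Lemma 5.5:* The faithful services of a run follow an initial part of the computation whose initial vector is the buffer contents at the start of the run. In particular, $\omega_n=0$ unless $n$ is a reading. Moreover,

$$EW^*\le\sum_n\omega_n\psi(n). \tag{6}$$

Equality holds for an orderly policy that, having accepted $g_0$, accepts every executable edge for the rest of that run.

*Proof:* We show by induction that the buffers hold the current register values at each faithful service of a node. At such a service the desks are empty. Suppose that the following edge service is faithful.

If the edge is zero$(k)$, the buffers have not changed, and $b_k$ is empty by Table I. If it is move$(k)$, exactly one customer has been taken from $b_k$ to $d_k$. In both cases the edge was executable. If the next node service is faithful, then no further buffer has been served and the desk has been cleared. This completes the induction.

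Now condition on a faithful service of $g_0$ with $N_{b_k}=n$. Whatever the policy does, the pilot's route follows the next $i$ edges of the computation with probability $8^{-i}$. The coefficients of $g_1$ and $g_2$ are nonnegative. Hence the run contributes to $W^*$, on average, at most

$$-\alpha+7\beta\sum_{i=1}^n8^{-i}+56\sum_{i=1}^n8^{-(n+1+i)}=\psi(n).$$

The stated orderly policies collect all of these terms. ■

## VI. The Achievable Region for $I$

We combine the four charges into

$$\Phi=8000V+600K+120G-W .$$

Under $\pi_0$ we have $W=0$, so Lemmas 4.2 and 5.1 give $E\Phi=600/\gamma$. Thus $\pi_0$ minimizes $E\Phi$ exactly when the linear inequality

$$E\Phi\ge600/\gamma \tag{7}$$

is valid on $X_I$.

*Theorem 6.1:* For any program with a meter and any $\alpha,\beta\in[0,1]$, inequality (7) is valid on $X_I$ if and only if $\psi(n)\le0$ for every reading $n$.

*Proof:* Combining (3)–(6), we find that every policy satisfies

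$$E\Phi-600/\gamma\ \ge\ 528EV+8EF_2+8EF_3-\sum_n\omega_n\psi(n). \tag{8}$$

This proves sufficiency.

Conversely, suppose that the computation from $x$ has a reading $n$ with $\psi(n)>0$. Take an orderly policy whose first run starts live at $x$ with positive probability, as in Lemma 4.2. Let it accept all executable edges in runs that start at $x$, and reject in all other runs. Then $\omega_n>0$, and Lemma 5.5 gives $E\Phi=600/\gamma-\omega_n\psi(n)<600/\gamma$. ■

For $0<v\le1/2$ and $0\le\epsilon\le1/4$, choose $\beta=1-2v$ and $\alpha=(1-v)^2-\epsilon$. Then

$$\psi(n)=\epsilon-(8^{-n}-v)^2 . \tag{9}$$

We say that the meter is *tuned to* $n\ge1$ if $v=8^{-n}$ and $\epsilon=v^2/4$. In that case $\psi$ is positive at $n$ and negative at every other nonnegative integer.

*Theorem 6.2:* There is a network with 19 classes for which, at every positive arrival rate below capacity, neither $X_I$ nor its closure is semialgebraic.

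*Proof:* Take $m=1$ and a meter at register 0. Let $q_0$ test register 1, with $g_0$ as its zero edge. Send the two remaining edges to one terminal node. The network has nine classes on the line, four nodes, and six edges. Every $n\ge0$ is a reading.

Consider the set of $v\in(0,1/2)$ such that, for every $\epsilon\in(0,1/4)$, some point of $X_I$ violates (7). Replacing $X_I$ by its closure does not change this set. By Theorem 6.1 and (9), it equals $\{8^{-n}:n\ge1\}$.

The coefficients of (7) are polynomials in $v$ and $\epsilon$. By the Tarski–Seidenberg theorem [4], a set defined from semialgebraic sets using real quantifiers is semialgebraic. But a semialgebraic subset of the line is a finite union of points and intervals. ■

In particular, this region is not a projection of the feasible set of any finite linear or semidefinite program. No finite system of such constraints, obtained from potential functions of any degree, describes it.

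We next choose a program for the undecidability results. Fix a recursively enumerable, nonrecursive set $H\subset\{1,2,\dots\}$. Every partial recursive function is computed by a register machine whose instructions are "increment" and "decrement, or jump if zero" [12]. Hence there is such a machine on registers $1,\dots,m$, with $m\ge3$, that behaves as follows. Started with $n$ in register 3 and zero elsewhere, it halts if and only if $n\in H$. When it halts, register 1 holds $n$ and register 2 holds zero.

Our programs imitate these instructions, using $x_0$ as a stock. To increment register $k$, execute move$(0),\dots,$ move$(k-1)$. To decrement it, execute move$(k),\dots,$ move$(m)$, with the edge zero$(k)$ providing the jump. All edges not otherwise specified lead to a terminal node "stop."

The program $\mathcal U$ has five stages.

1) For $k=2,\dots,m$ in turn, execute move$(k)$ until zero$(k)$ is taken. The first test is duplicated, so that $q_0$ has no incoming edge.
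2) Decrement register 1, and stop if it was zero. Call its new value $n$.
3) Test register 2 and pass through a *first meter*, at register 1. This transfers $n$ to register 3.
4) Run the register machine.
5) Test register 2 and pass through a *second meter*, at register 1, to a terminal node $h$.

A computation with $x_1=0$ initially stops in stage 2. One with $x_1=n+1$ gives the reading $n$ at the first meter. It reaches stage 5 if and only if $n\in H$ and the initial $x_0$ is large enough. It then gives the reading $n$ at the second meter and ends at $h$.

*Theorem 6.3:* In the network of $\mathcal U$, fix any positive rational arrival rate below capacity. Given a matrix $c$ of positive integers, it is undecidable whether $\pi_0$ minimizes $c\cdot I$ over $X_I$. It is also undecidable whether a given rational linear inequality is valid on $X_I$.

*Proof:* Given $n\ge1$, tune the second meter to $n$. Its set of readings is $H$. By Theorem 6.1, inequality (7) is valid, and $\pi_0$ is optimal, if and only if $n\notin H$. The coefficients of (7) are rational and computable from $n$.

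By Theorem 3.2 of [3], applied to the set of all classes, there are positive weights $\zeta_i$, rational here, such that $\sum_{j,i}\zeta_iI_{ji}$ is the same for all nonidling policies. Adding a multiple of this quantity and clearing denominators makes the costs positive integers. ■

## VII. Side Constraints

In Section VI a reward induced the server to simulate the program. We now use side constraints to compel it.

*Theorem 7.1:* In the network of $\mathcal U$, fix any positive rational arrival rate below capacity. There is a fixed finite system of rational linear equations in $I$ with the following property. Given one further rational linear inequality, it is undecidable whether some policy satisfies both the system and the inequality.

*Proof:* The equations are

$$EV=0,\qquad EK=1/\gamma,\qquad EG=0, \tag{10}$$

$$\sum_{g\text{ leaving }q}I_{gw}=\tfrac14I_{qw}\quad(q\text{ a nonterminal node}),\qquad I_{qw}=\tfrac12\sum_{g\text{ entering }q}I_{gw}\quad(q\ne q_0\text{ a node}), \tag{11}$$

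$$I_{hw}=0. \tag{12}$$

Given $n\ge1$, let $W$ refer to the *first* meter, tuned to $n$. The inequality is

$$EW\ \ge\ \frac12\Big(\frac{\lambda}{1+\lambda}\Big)^{n+2}64^{-(m+n)} . \tag{13}$$

We show that (10)–(13) can be satisfied if and only if $n\notin H$.

Suppose that $n\notin H$. Use an orderly policy that accepts every executable edge. It satisfies (10) and (11). Make its free choices as follows. If at least $n+2$ customers arrive during the first service, arrange as in Lemma 4.2 that the first run starts live with $x_1=n+1$ and $x_2=\dots=x_m=0$. In all other situations, prefer buffers to $p$. Every other live run then starts with $x_1=0$.

None of these computations reaches $h$, so (12) holds. The special first run occurs with probability $(\lambda/(1+\lambda))^{n+2}$. In its computation $g_0$ is edge number $2m$, which the pilot reaches with probability $2\cdot8^{-2m}$. Since $\psi(n)=64^{-n}/4$, Lemma 5.5 gives equality in (13).

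Conversely, suppose that a policy satisfies (10)–(13). By (3) and (4), we have $V=F_2=F_3=0$ almost surely. Thus $N_w\le1$, and every live service is faithful.

A live service of an edge must follow a live service of its tail, after which the pilot was routed to the executable edge. That routing has probability $1/4$. So the first equation in (11) says that, almost surely, every such routing leads to a live service. The second says the same about routing from an edge to its head. Consequently, given a live start at $x$, each finite initial part of the computation from $x$ is served live with positive probability.

Consider a service of $p$ that starts while $q_0$ is occupied. The customer served stays in $\{w,f,a\}$ until the pilot departs, which prevents further services of $p$. Since $F_2=0$, it is still in $w$ when the run starts. The desks were empty when $p$ was served. No buffer is served in between, because $F_3=0$, and $e$ is empty when the run starts. Therefore the run starts live, with $x_1,\dots,x_m$ unchanged, and with $x_0$ at least the number of arrivals during that service of $p$. Every live run arises in this way, because $w$ is empty when $a$ is served.

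By (13) and (6), $\omega_n>0$. So, with positive probability, a service of $p$ starts with $q_0$ occupied and $N_{b_1}=n+1$. The number of arrivals during it is unbounded and independent of the past. Hence live runs with $x_1=n+1$ and arbitrarily large $x_0$ have positive probability. If $n\in H$, then $h$ is served live with positive probability, contrary to (12). ■

## VIII. Quadratic Holding Costs

The dependence of the cost on the class in service can be traded for a quadratic dependence on the queue lengths.

*Theorem 8.1:* There are a network, with one Poisson stream and exponential services of mean one, and a policy for it, with the following property at every positive rational arrival rate below capacity. Given a rational quadratic polynomial $C$, not necessarily convex, it is undecidable whether this policy minimizes the steady-state mean of $C(N)$ at service completions among nonidling policies.

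*Proof:* In the network of $\mathcal U$, insert a *transit class* $(j,k)$ into every possible transition $j\to k$, including departures. A class $j$ customer now goes to $(j,k)$ with the old routing probability, and from there to $k$ or out of the system. Extend the orderly policies, including $\pi_0$, by serving transit customers at once.

Call services of the old classes *main services*. Let $\tilde N_i=N_i+\sum_jN_{(j,i)}$. Define $\Phi$ and the quantities of Section V from $\tilde N$ at the main services, with the second meter tuned to $n$. The probability $\gamma$ now includes the transit services of a run. It is rational, and $\gamma\ge\frac12(1+\lambda)^{-2}\ge\frac14$.

A transit customer is *fresh* at the first epoch after it enters its class, and *stale* at later epochs in that class. Let $B$ be the sum, over all epochs, of $|N|$ times the number of stale customers. Orderly policies have $B=0$.

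Between main services, $\tilde N$ changes by one routing step of the old network and by arrivals to $e$. The distribution of those arrivals was used in Section V only for Lemma 5.1. Apply the proof of that lemma to starts at which the pilot is alone in the enlarged network, and to the event $\{V=B=0\}$. This gives $EA\ge1/\gamma-4EV-4EB$. Thus (8) holds with $E\Phi$ replaced by $E\Phi+2400EB$. As in Theorem 6.1:

- if $n\notin H$, every policy has $E\Phi+2400EB\ge600/\gamma$, with equality for $\pi_0$;
- if $n\in H$, some orderly policy has a smaller value of $E\Phi$ than $\pi_0$.

It remains to find a quadratic $C$ with $C(0)=0$ such that

$$E\sum_tC(N)\ge\text{const}+E\Phi+2400EB, \tag{14}$$

with equality when $B=0$, where the constant does not depend on the policy.

The term of $\Phi$ at a class $j$ service is an affine function $\phi_j$ of the counts $\tilde N$ of the other customers. Let $C_1(N)$ charge this amount to every transit customer in a class $(j,k)$. Then $C_1$ is quadratic. The fresh customers contribute $\Phi$ to $\sum_tC_1$, plus a term for arrivals during main services whose mean does not depend on the policy. The stale customers contribute at most $c_1B$ in absolute value, where $c_1$ is twice the largest absolute coefficient of the $\phi_j$.

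Let $Z(N)=\sum_i\zeta_iN_i$ be the expected number of main services remaining in the busy period. Its coefficients are positive and rational. Its increment $\Delta Z$ has mean $-1$ in a main service and mean zero in a transit service. Summing the increments of $Z^2$, as in [3], gives

$$2E\sum_{t\text{ main}}Z=\zeta_e^2+E\sum_t(\Delta Z)^2 ,$$

and the right side does not depend on the policy.

Let $C_2(N)$ be $Z(N)$ times the number of transit customers. The fresh customers contribute $\sum_{t\text{ main}}(Z+\Delta Z)$ to $\sum_tC_2$, and this has constant mean. The stale customers contribute at least $B\min_i\zeta_i$, and nothing when $B=0$. Therefore

$$C=C_1+\frac{c_1+2400}{\min_i\zeta_i}\,C_2$$

satisfies (14). It is computable from $n$, and $\pi_0$ is optimal for it if and only if $n\notin H$. ■

## IX. Concluding Remarks

In the network of $\mathcal U$, the column sums of the matrices in $X_I$ form a polytope with the compact description of [3]. Yet no algorithm decides which halfspaces contain $X_I$, or which polyhedra meet it.

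These results concern exact questions. Without side constraints, the optimal cost can be approximated to any precision. Stop charging once the number of completed services plus $|N|$ exceeds $T$. This leaves a finite dynamic program, and it changes the cost by at most $\max|c_{ji}|\,E[\nu^2;\nu>T]$, which is exponentially small in $T$. A policy that improves on $\pi_0$ can therefore be found whenever one exists. It is the absence of such a policy that cannot in general be certified.

Our networks use feedback, and only one of their classes has external arrivals. We do not know whether undecidability persists without feedback, under the hypothesis of Theorem 3.1, or for convex quadratic costs. For separable convex costs, asymptotically optimal rules are known in heavy traffic for queues without feedback [9]. We have also not settled whether membership of a single rational matrix in $X_I$ is decidable.
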